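# An Entropy Law for Federated Learning with Many Pinching Antennas: High-Frequency SNR Region, Stragglers, and Placement for Random Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

A single pinching antenna (PA) helps a straggler in synchronous federated learning (FL) by moving closer to it. With $M$ PAs on one waveguide the signals interfere, and a placement that helps one client can put another in a null. This paper determines, to first order, the SNR profiles that one static placement can give to $N$ clients.

We use the lossless line-of-sight model with equal power split and half-wavelength minimum spacing. Clients are placed independently and uniformly on rectangles. For a waveguide of length $L$ and wavelength $\lambda$, we let $n=2L/\lambda\to\infty$ with $M\le n^{1-\beta}$. We also impose a growth condition on the array gain, which holds, for example, when $M\to\infty$ and $N=O(M)$.

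Each PA supplies $\ln(n/M)$ nats of phase control. A client that receives a fraction $\rho$ of the coherent amplitude uses $\Lambda^*(\rho)$ of them, where $\Lambda^*$ is the Legendre transform of $\ln I_0$. This budget defines a convex region. For profiles bounded by a fixed multiple of the typical amplitude, we prove a converse over all placements and give a matching construction that meets a prescribed profile at every client. When $N\gg\ln n$, the best worst-client array gain has order $M\ln(n/M)/N$, and we identify its constant for device classes of size proportional to $N$. For such classes and sampling probabilities of order $1/N$, the optimal wall-clock objective of Lin and Ding is asymptotically its minimum over the region, for every per-round sample size.

## I. Introduction

A synchronous FL round ends when its slowest participant has uploaded. Pinching-antenna systems (PASS) act on this delay at the physical layer, since their radiating points can be placed anywhere on a long dielectric waveguide [1]. Lin and Ding [2] optimize the position of one PA together with the client sampling distribution. They name coordinated multi-PA architectures as a direction for further work.

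Their formulation raises a basic question: which latency profiles can a waveguide produce? With one PA, the profiles form a curve that can be searched. With many PAs, every channel is a sum of phasors that rotate on the scale of a wavelength. The same $M$ positions must align these phasors for all clients, and a single null makes the expected round time infinite.

*a) Array gain of PASS:* The single-user gain is analyzed in [3], where small position shifts align all phases. For the worst of several users, [4] solves the one-PA case and treats many PAs by alternating optimization. Simulations in [5] come close to perfect combining when users are few. For movable arrays, [6] obtains full gain at several users from grating lobes with arithmetically chosen spacings. The work in [7] uses Dirichlet approximation to quantify the aperture needed for coherent combining, and [8] uses equidistribution of phases to null interference. We are not aware of an earlier result that matches a multi-user construction with a converse over all placements on a waveguide of given length.

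*b) Straggler mitigation and PASS-FL:* Client sampling that balances round time against data heterogeneity is studied in [9]. Tail latency with one PA is analyzed in [2], [10]. A PA with finite speed is considered in [11], and [12] optimizes many PAs numerically for over-the-air aggregation.

*c) Mathematical background:* The budget below is an analogue of Chang's inequality for Fourier coefficients of sparse sets [13], especially its entropic proof [14]. Placing PAs where a cosine sum is large follows the idea of Ruzsa's niveau sets, which Green used to show that Chang's bound is sharp [15]. Our converse uses multiplicative updates with projection onto bounded densities, as in [16]. Uniform bounds of a related kind arise in list decoding of randomly punctured codes [17], [18]. The difficulty here is that each client has only two random coordinates, so its phases along the waveguide are strongly dependent.

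Under the model and assumptions of Section II, the contributions are as follows:

- We prove a converse that holds simultaneously for all placements, including those chosen with full knowledge of the client positions (Theorem 1).
- We attain any prescribed point of the same convex region, bounded by a fixed multiple of the typical amplitude, with no client left out (Theorem 2).
- For balanced sampling and large device classes, we reduce the joint design of [2] with $M$ PAs to an optimization over this region. For given sampling, the reduced placement problem is convex (Theorem 3).
- For $N\gg\ln n$, we obtain the optimal straggler SNR with its exact first-order constant (Corollary 2).

*Organization.* Section II gives the model. Section III characterizes the SNR region, Section IV treats joint placement and participation, and Section V concludes. The longer proofs are in the appendices.

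## II. System Model

The waveguide occupies $[0,L]$ at height $h>0$ and has effective refractive index $n_{\rm e}\ge1$. Client $i\in\{1,\dots,N\}$ has floor coordinates $(u_i,y_i)$ and transverse distance $r_i=(y_i^2+h^2)^{1/2}$. With $k=2\pi/\lambda$, put

$$
d_i(x)=\sqrt{(x-u_i)^2+r_i^2},\qquad a_i=\frac1{d_i},\qquad \psi_i(x)=d_i(x)+n_{\rm e}x,\qquad v_i=a_ie^{-\mathrm jk\psi_i}.
$$

A *placement* $X$ is a set of $M$ points of $[0,L]$ at mutual distance at least $\lambda/2$. In the standard equal-split model [3], [4], [12], the normalized amplitude and the SNR of client $i$ are

$$
b_i(X)=\Big|\frac1M\sum_{x\in X}v_i(x)\Big|,\qquad \gamma_i(X)=\Gamma_iM\,b_i(X)^2. \tag{1}
$$

Here $\Gamma_i$ is the transmit power times the Friis factor, divided by the noise power. One PA at $x$ gives the SNR $\Gamma_ia_i(x)^2$ used in [2].

### A. Straggler Latency and Training Objective

With payload $S_i$ and bandwidth $B$, the latency of client $i$ at amplitude $b_i$ is

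$$
t_i(b_i)=t_i^{\rm comp}+\frac{S_i}{B\log_2(1+\Gamma_iMb_i^2)}.
$$

Each round draws $K$ clients independently from a distribution $q$. The expected round time is

$$
f(q,b)=\int_0^\infty\big[1-(1-F_b(t))^K\big]\,dt,\qquad F_b(t)=\sum_{i:\,t_i(b_i)>t}q_i. \tag{2}
$$

We allow $K=\infty$, meaning $f=\max_it_i(b_i)$. The wall-clock objective of [2], derived there from an upper bound on time-to-accuracy, is

$$
J(q,b)=f(q,b)\,g(q),\qquad g(q)=\omega\sum_i\frac{c_i}{q_i}+\nu.
$$

The deterministic constants $\omega,c_i>0$ and $\nu\ge0$ describe the learning problem.

### B. Geometry and Scaling Regime

Define

$$
n=\frac{2L}{\lambda},\qquad H=\ln\frac nM,\qquad s=\min\Big\{1,\sqrt{H/N}\Big\}.
$$

The number $s$ will be the typical amplitude, and $Ms^2$ the order of the array gain.

**Assumption 1.** The client positions are independent. Each is uniform on an axis-parallel rectangle of positive area, taken from a fixed finite list. The list and $L,h,n_{\rm e}$ do not vary with $n$.

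**Assumption 2.** We have $n\to\infty$, $M\le n^{1-\beta}$ for a fixed $\beta\in(0,1)$, and

$$
\frac{Ms^2}{\ln(2+N/M)}\to\infty.
$$

The last condition holds whenever $M\to\infty$ and $N=O(M)$. For large $n$, Assumption 2 gives $H\ge\beta\ln n$, $Ms^2\ge1$ and $N\le MH$. Powers, payloads and learning constants may depend on $n$ arbitrarily.

Constants $C,c>0$ may depend on the geometry and on fixed parameters, but never on $n,M,N$. Constants in $O(\varepsilon)$ do not depend on $\varepsilon$. We write $\langle\mu,\xi\rangle=\int\xi\,d\mu$.

## III. The SNR Region of a Multi-PA Waveguide

Let $I_p$ be the modified Bessel functions, and set

$$
\Lambda(\kappa)=\ln I_0(\kappa),\qquad \Lambda^*(\rho)=\sup_{\kappa\ge0}\{\kappa\rho-\Lambda(\kappa)\},\quad 0\le\rho<1.
$$

The function $\Lambda$ is the cumulant generating function of the cosine of a uniform phase. It satisfies $0<\Lambda''\le1$ and $\Lambda(\kappa)\le\kappa^2/4$. The function $\Lambda^*$ is convex and increasing, and it diverges as $\rho\to1$. Moreover,

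$$
\Lambda^*(\rho)\ge\rho^2,\qquad \Lambda^*(\rho)=\rho^2+O(\rho^4)\quad(\rho\to0). \tag{3}
$$

The maximizer $\kappa(\rho)$ solves $I_1(\kappa)/I_0(\kappa)=\rho$. On $[0,1-\varepsilon]$ we have $\kappa(\rho)\le C\rho$ and $\Lambda^*(\rho)\le C\rho^2$.

**Definition 1.** The *entropy region* is

$$
\mathcal B=\operatorname{conv}\Big\{\big(\rho_ia_i(x)\big)_{i=1}^N:\ x\in[0,L],\ \rho\in[0,1)^N,\ \sum_i\Lambda^*(\rho_i)\le H\Big\}.
$$

This set depends on the positions only through the path losses. It is compact and convex, and it is closed under decreasing coordinates within $\mathbb R_+^N$. Since $Ns^2=\min\{N,H\}$, (3) gives geometric constants $c_0,C_0$ with

$$
c_0s\mathbf 1\in\mathcal B,\qquad \sum_ib_i^2\le C_0Ns^2\quad\text{for all }b\in\mathcal B. \tag{4}
$$

### A. Converse

The first question is whether a carefully structured placement can leave $\mathcal B$. Only the following second-moment property of the geometry is needed to rule this out.

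**Lemma 1.** Let Assumption 1 hold. Let $\mathsf a(x,u,r)$ and its first two $u$-derivatives be bounded in modulus by $\bar{\mathsf a}$, for $x\in[-1,L+1]$ and $(u,r)$ in a fixed neighborhood of the possible client coordinates. For every integer $p\ne0$ and deterministic $\xi\in L^2[-1,L+1]$,

$$
\mathbb E\Big|\int\xi(x)\,\mathsf a(x,u_i,r_i)\,e^{-\mathrm jpk\psi_i(x)}dx\Big|^2\le\frac{C\bar{\mathsf a}^2}{n}\|\xi\|_2^2,
$$

where $C$ does not depend on $p$.

*Proof.* See Appendix A. ∎

**Theorem 1.** Let Assumption 1 hold, and fix $\varepsilon\in(0,1)$ and $V\ge1$. There are constants $A,H_0$ such that the following holds with probability at least $1-\varepsilon$, for any $n,M,N$ with $H\ge H_0$. For every placement $X$, there exist $b\in\mathcal B$ and a set $\mathcal E$ of at most $\varepsilon N$ clients such that

$$
\begin{aligned}
b_i(X)&\le(1+\varepsilon)b_i+\varepsilon s+A/\sqrt M, && i\notin\mathcal E,\\
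\min\{b_i(X),Vs\}&\le(1+\varepsilon)b_i, && i\in\mathcal E.
\end{aligned} \tag{5}
$$

*Proof.* See Appendix B. ∎

Under Assumption 2, $A/\sqrt M=o(s)$. On the event of Theorem 1 and for large $n$, (4) and (5) therefore give

$$
\big(\min\{b_i(X),Vs\}\big)_{i=1}^N\in(1+O(\varepsilon))\,\mathcal B\qquad\text{for every }X. \tag{6}
$$

The implied constant depends only on the geometry.

**Corollary 1.** Let Assumption 1 hold and fix $\varepsilon\in(0,1/2)$. If $H\ge H_0$, then with probability at least $1-\varepsilon$, every placement leaves at least $(1-2\varepsilon)N$ clients with

$$
\gamma_i(X)\le C\,\Gamma_i\big(1+\min\{M,MH/N\}\big).
$$

*Proof.* By (4), at most $\varepsilon N$ coordinates of $b$ exceed $s\sqrt{C_0/\varepsilon}$. Apply (5) and (1) to the remaining clients outside $\mathcal E$. ∎

### B. Achievability

We next ask whether the budget can be spent without creating a straggler. The construction repairs a few poorly served clients, and the next lemma limits the effect of this repair on the others. Put

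$$
G_{il}=\frac1L\int_0^L\cos(k\psi_i(x))\,v_l(x)\,dx.
$$

**Lemma 2.** Under Assumptions 1 and 2, $|G_{ll}|\ge c$ for large $n$. With probability tending to one,

$$
\max_l\sum_{i\ne l}|G_{il}|^2\le Cn^{-\beta/2}\ln n.
$$

*Proof.* See Appendix A. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, and fix $\varepsilon>0$ and $V\ge1$. Let $b\in[0,Vs]^N$ be a deterministic target. With probability tending to one, uniformly in $b$, the following holds: if $b\in\mathcal B$, then some placement $X$ satisfies

$$
b_i(X)\ge b_i-\varepsilon s\qquad\text{for every }i=1,\dots,N.
$$

*Proof.* See Appendix C, which analyzes Algorithm 1. ∎

> **Algorithm 1: Placement from an interference pattern**
>
> 1. Write the target as a mixture of coherence vectors $\rho$ on short windows of the waveguide.
> 2. Draw one uniform phase $\theta_i$ per client. In each window, form the density $\prod_i e^{\kappa(\rho_i)\cos(k\psi_i(x)+\theta_i)}/I_0(\kappa(\rho_i))$ and clip its peaks.
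> 3. Add a weak cosine for each client that is below its target.
> 4. Sample about $M\ln n$ well-spaced points from the result. Halve this set by low-discrepancy choices until $M$ points remain.

**Remark 1.** There are three regimes.

- If $N=o(H)$, the budget allows $\rho_i=1-o(1)$ for all $i$. Under Assumption 2, all clients then obtain the full array gain $M$ together.
- If $N\gg H$ and Assumption 2 holds, the best common gain has order $MH/N$. For comparison, dedicating $M/N$ PAs to each client contributes a coherent gain of only $M/N^2$.
- If $N$ is at least of order $MH$ and $H\ge H_0$, Corollary 1 bounds the gain of most clients by a constant.

### C. Many-Client Reduction

When $N\gg H$, the Bessel functions disappear. Let $\alpha$ range over probability measures on $[0,L]$, and define

$$
\mathcal B_2=\Big\{b\in\mathbb R_+^N:\ \min_\alpha\sum_i\frac{b_i^2}{\langle\alpha,a_i^2\rangle}\le H\Big\}.
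$$

**Lemma 3.** We have $\mathcal B\subset\mathcal B_2$. If $N/H\to\infty$ and $V$ is fixed, then $\mathcal B_2\cap[0,Vs]^N\subset(1+o(1))\mathcal B$.

*Proof.* Let $b_i=\sum_l\alpha_l\rho_{il}a_i(x_l)$ be a convex combination as in Definition 1, and let $\alpha$ put mass $\alpha_l$ at $x_l$. Cauchy–Schwarz gives $b_i^2/\langle\alpha,a_i^2\rangle\le\sum_l\alpha_l\rho_{il}^2$. Summing over $i$ and using (3) proves the first inclusion.

Now let $b\in\mathcal B_2\cap[0,Vs]^N$, and let $\alpha$ attain the minimum. Set $\rho_i(x)=b_ia_i(x)/\langle\alpha,a_i^2\rangle$, so that $b_i=\langle\alpha,\rho_ia_i\rangle$. Moving $\alpha$ toward a point mass at $x$ cannot decrease the minimized sum. Differentiating in that direction gives

$$
\sum_i\rho_i(x)^2\le\sum_i\frac{b_i^2}{\langle\alpha,a_i^2\rangle}\le H\qquad\text{for every }x.
$$

Since $\rho_i(x)\le Cs\to0$, (3) gives $\sum_i\Lambda^*(\rho_i(x))\le(1+o(1))H$. Convexity of $\Lambda^*$ and of $\mathcal B$ completes the proof. ∎

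Let $\bar\gamma_i(\alpha)=\Gamma_i\langle\alpha,a_i^2\rangle$ be the one-PA SNR averaged over $\alpha$. In SNR terms, membership in $\mathcal B_2$ reads

$$
\sum_{i=1}^N\frac{\gamma_i}{\bar\gamma_i(\alpha)}\le M\ln\frac{2L}{M\lambda}\qquad\text{for some }\alpha. \tag{7}
$$

Under Assumption 2, the right side is $(1+o(1))\ln\binom{\lfloor n\rfloor}{M}$. The total array gain shared by the clients is thus the entropy of choosing $M$ half-wavelength sites.

## IV. Joint Placement and Participation

We now ask whether $\mathcal B$ also determines the training objective, which is sensitive to the worst clients.

**Assumption 3.** The clients form deterministic device classes with common $(\Gamma_i,S_i,t_i^{\rm comp})$. Each class has at least $\varphi N$ members. The sampling distribution ranges over a deterministic nonempty compact set $\mathcal Q$ on which $q_-/N\le q_i\le q_+/N$. The constants $\varphi,q_-,q_+>0$ are fixed.

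This covers uniform sampling, and the square-root rule $q_i\propto\sqrt{c_i}$ when the $c_i$ are comparable. It excludes the collapsed participation studied in [2].

**Theorem 3.** Under Assumptions 1–3, for any sequence of sample sizes $K\in\{1,2,\dots,\infty\}$,

$$
\frac{\min_{q\in\mathcal Q}\min_XJ(q,b(X))}{\min_{q\in\mathcal Q}\min_{b\in\mathcal B}J(q,b)}\longrightarrow1\quad\text{in probability}.
$$

For each $q$, the inner problem in the denominator is convex.

*Proof.* See Appendix D. ∎

**Corollary 2.** Let Assumptions 1–3 hold and $N/\ln n\to\infty$. Then, in probability,

$$
\max_X\min_i\gamma_i(X)=(1+o(1))\,\frac{M\ln\big(2L/(M\lambda)\big)}{\min_\alpha\sum_i1/\bar\gamma_i(\alpha)}. \tag{8}
$$

*Proof.* The convergence proof in Appendix D also applies to $t_i=1/\gamma_i$, $K=\infty$ and $g\equiv1$. So we may optimize over $\mathcal B$.

Equal SNR $\gamma$ corresponds to $b_i=(\gamma/(\Gamma_iM))^{1/2}$, which is constant on each class. If this vector lies in $\mathcal B_2$, then $\sum_ib_i^2\le CH=CNs^2$, and hence $b_i\le Cs/\sqrt\varphi$. Lemma 3 therefore allows us to replace $\mathcal B$ by $\mathcal B_2$. Now (7) gives (8). ∎

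**Remark 2.** Consider identical devices that are uniform on $[0,L]\times[-D/2,D/2]$. By the law of large numbers and equicontinuity in the client position,

$$
\frac{\Gamma}{N}\min_\alpha\sum_i\frac1{\bar\gamma_i(\alpha)}\longrightarrow\min_\alpha\mathbb E\frac1{\langle\alpha,a_1^2\rangle}.
$$

Since $\int_{\mathbb R}a_1^2\,du_1=\pi/r_1$, Jensen's inequality bounds this limit below by $L\,\mathbb E[r_1]/\pi$. Uniform $\alpha$ attains the bound asymptotically as $L\to\infty$ with $D,h$ fixed. Taking $n\to\infty$ first and then $L\to\infty$, the optimal straggler SNR is therefore asymptotic to

$$
\frac{\pi\,\Gamma M\ln\big(2L/(M\lambda)\big)}{NL\,\mathbb E[r_1]}.
$$

The best single PA gives approximately $4\Gamma/L^2$ in the same limit.

## V. Conclusions

For random clients in the stated high-frequency regime, the SNR profiles of a multi-PA waveguide are governed by a budget of $\ln(n/M)$ nats per antenna. The converse and the construction agree to first order on profiles bounded by a fixed multiple of the typical amplitude. For balanced sampling and large device classes, they determine the optimal wall-clock objective of [2] and replace the oscillatory placement problem by a convex one.

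The results are asymptotic and do not resolve additive constants in $H$, which may matter at practical frequencies. Mutual coupling, unequal power splits and errors in the client positions are outside the model.

## Appendix A: Proofs of Lemmas 1 and 2

Since $n_{\rm e}\ge1$ and $|d_i'|\le1-c$, we have $\psi_i'\ge c$. One integration by parts gives

$$
\int_{\mathcal J}\mathsf a\,e^{-\mathrm jk\psi_i}dx=O(1/n),\qquad \int_{\mathcal J}\mathsf a\,e^{-\mathrm jk(\psi_i+\psi_l)}dx=O(1/n) \tag{9}
$$

for every interval $\mathcal J\subset[-1,L+1]$ and every amplitude $\mathsf a$ with bounded $C^1$ norm in $x$.

*Lemma 1.* This is the standard $L^2$ argument for oscillatory integral operators [19, Ch. IX]. Condition on $r_i=r$, and put $d(t)=\sqrt{t^2+r^2}$. Bound the density of $u_i$ by a smooth, compactly supported function, and expand the square.

For a pair $x,x'$, the phase that depends on $u$ is $pk(x-x')\Psi(u)$, where

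$$
\Psi(u)=\int_0^1d'\big(x'+t(x-x')-u\big)\,dt.
$$

On the relevant compact set $d''\ge c$. Hence $|\Psi'|\ge c$, while $\Psi''$ and $\Psi'''$ are bounded. Two integrations by parts, together with the trivial bound, show that the $u$-integral is at most $C\bar{\mathsf a}^2(1+k|x-x'|)^{-2}$ in modulus. Use $2|\xi(x)\xi(x')|\le|\xi(x)|^2+|\xi(x')|^2$ and integrate. ∎

*Lemma 2.* By (9),

$$
G_{il}=\frac1{2L}\int_0^La_l\,e^{\mathrm jk(d_i-d_l)}dx+O(1/n).
$$

This proves the bound on $G_{ll}$.

For $i\ne l$, let $\Delta_{il}=|u_i-u_l|+|r_i-r_l|$. The event $|r_i-r_l|\le t$ implies $|y_i-y_l||y_i+y_l|\le Ct$, which has probability $O(t\ln(1/t))$ for small $t$. Thus $\mathbb P(\Delta_{il}\le t)\le Ct^2\ln(1/t)$. Since $N\le n^{1-\beta}\ln n$, a union bound shows that all $\Delta_{il}$ exceed $n^{-1+\beta/2}$ with probability tending to one.

At any $x$, a client's coordinates are Lipschitz functions of $(d_i',d_i'')$, because

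$$
d_i=\frac{1-d_i'^2}{d_i''},\qquad u_i=x-d_id_i',\qquad r_i=d_i\sqrt{1-d_i'^2}.
$$

So $\Phi=(d_i-d_l)/\Delta_{il}$ satisfies $|\Phi'|+|\Phi''|\ge c$, and its first three derivatives are bounded. Split $[0,L]$ into a bounded number of intervals, on each of which either $|\Phi'|\ge c/4$ or $|\Phi''|\ge c/4$.

On intervals of the first kind, integrate by parts. On the others, use van der Corput's lemma [19, Ch. VIII]: if $|\Phi''|\ge c$ and $\mathsf a$ has bounded $C^1$ norm, then $\int\mathsf a\,e^{\mathrm jt\Phi}=O(t^{-1/2})$. On the separation event this gives

$$
|G_{il}|^2\le \frac{C}{k\Delta_{il}}\le\zeta:=Cn^{-\beta/2}.
$$

Now condition only on client $l$. The variables $Y_i=\min\{|G_{il}|^2/\zeta,1\}$, $i\ne l$, are independent. Lemma 1 gives $\sum_i\mathbb EY_i\le CN/(n\zeta)\le1$ for large $n$. Since $e^t\le1+2t$ on $[0,1]$, we have $\mathbb E\exp(\sum_iY_i)\le e^2$. Hence $\sum_iY_i\le2\ln n$ except with probability $e^2n^{-2}$. A union bound over $l$ finishes the proof. ∎

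## Appendix B: Proof of Theorem 1

It suffices to take $\varepsilon$ small and prove (5) with $O(\varepsilon)$ in place of $\varepsilon$.

**Step 1: From placements to bounded densities.** Partition $[0,L]$ into $W$ equal windows with centers $x_w$. Enlarge window $w$ by $\varepsilon/k$ at both ends, and let $\mathsf m_w$ be the uniform probability measure on the enlargement. Choose the constant $W$ so that $a_i(x)\le(1+\varepsilon)a_i(x_w)$ there. This is possible because $n\ge e^{H_0}$ is large.

With $\operatorname{sinc}t=(\sin t)/t$, put

$$
\tilde v_i(x)=\frac{v_i(x)}{\operatorname{sinc}(\varepsilon\psi_i'(x))}.
$$

For small $\varepsilon$, $|\tilde v_i|\le(1+\varepsilon)a_i$. For $|t|\le\varepsilon/k$, Taylor expansion gives $\tilde v_i(x+t)=\tilde v_i(x)e^{-\mathrm jk\psi_i'(x)t}+O(1/n)$. The mean of $\tilde v_i$ over $[x-\varepsilon/k,x+\varepsilon/k]$ is therefore $v_i(x)+O(1/n)$.

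Given $X$, let $X_w$ be its points in window $w$, and put $\alpha_w=|X_w|/M+\varepsilon/W$. Define probability measures $\mu_w$ by

$$
\alpha_w\mu_w=\frac1M\sum_{x\in X_w}\operatorname{Unif}[x-\varepsilon/k,\,x+\varepsilon/k]+\frac\varepsilon W\,\mathsf m_w.
$$

The spacing constraint makes the short intervals disjoint. Hence $\mu_w$ belongs to the set $\mathcal C_w$ of probability measures whose density relative to $\mathsf m_w$ is at most $R=C_1n/M$, for a constant $C_1$. By (9),

$$
b_i(X)\le\sum_w\alpha_w|\langle\mu_w,\tilde v_i\rangle|+\frac Cn,\qquad \sum_w\alpha_w=1+\varepsilon. \tag{10}
$$

Let $a_{\min}>0$ be a deterministic lower bound for all $a_i$ on $[0,L]$, and put $\rho^\circ=\min\{1-\varepsilon,Vs/a_{\min}\}$. Then $\Lambda^*(\rho^\circ)\le C_2s^2$ for some $C_2\ge1$. Set

$$
\delta=\frac{\varepsilon}{2WC_2},\qquad V_1=1+\sqrt{2/\delta}.
$$

**Step 2: A sequential test.** Fix $w$ and write $z_i=\tilde v_i/((1+\varepsilon)^2a_i(x_w))$. On the enlarged window, $|z_i|\le1$.

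An *instruction* assigns a pair $(\rho_i,\theta_i)$ to each client. Here $\rho_i$ is a multiple of $\varepsilon s$ in $[0,\min\{V_1s,1-\varepsilon\}]$, and $\theta_i$ lies in a fixed phase grid of mesh at most $\varepsilon$. There are at most $C_3^N$ instructions. For a fixed instruction, put

$$
\kappa_i=\kappa(\rho_i),\qquad \ell_i=\kappa_i\operatorname{Re}(e^{-\mathrm j\theta_i}z_i),\qquad \tau=A_1/\sqrt M,
$$

where the constant $A_1$ is chosen below.

Start from $\mu^{(0)}=\mathsf m_w$ and process the clients in order. *Accept* client $i$ if

$$
\langle\mu^{(i-1)},e^{\ell_i}\rangle\le I_0(\kappa_i)+\tau\kappa_i. \tag{11}
$$

If it is accepted, let $\tilde\mu$ be the probability measure proportional to $e^{\ell_i}\mu^{(i-1)}$, and let $\mu^{(i)}$ minimize the relative entropy $\mathrm D(\cdot\|\tilde\mu)$ over $\mathcal C_w$. Otherwise keep $\mu^{(i)}=\mu^{(i-1)}$. In both cases, $\mu^{(i-1)}$ lies in $\mathcal C_w$ and depends only on earlier clients.

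To bound the rejection probability, expand

$$
e^{\ell_i}=\sum_{p,p'\ge0}\frac{(\kappa_i/2)^{p+p'}}{p!\,p'!}\,e^{-\mathrm j(p-p')\theta_i}z_i^p\,\bar z_i^{\,p'}.
$$

The terms with $p=p'$ sum to $I_0(\kappa_i|z_i|)\le I_0(\kappa_i)$. For $p\ne p'$, apply Lemma 1 with amplitude $|z_i|^{p+p'}$. Given the earlier clients, $\langle\mu^{(i-1)},z_i^p\bar z_i^{\,p'}\rangle$ has root mean square at most $C^{p+p'}\sqrt{R/n}$. By Minkowski's inequality, these terms together have root mean square at most

$$
(e^{C\kappa_i}-1)\sqrt{R/n}\le C\kappa_i/\sqrt M.
$$

A client with $\kappa_i=0$ is always accepted. Any other client is rejected with conditional probability at most $C/A_1^2$, by Chebyshev's inequality. Therefore the probability that some window and instruction produce more than $\delta N$ rejections is at most

$$
W\big[2C_3(C/A_1^2)^\delta\big]^N.
$$

For large enough $A_1$, this is at most $\varepsilon$ for every $N\ge1$. We work on the complementary event.

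**Step 3: The entropy budget.** We use Csiszár's projection theorem [20]. If a convex, variation-closed set contains a measure at finite divergence from $\tilde\mu$, then a minimizer $\hat\mu$ of $\mathrm D(\cdot\|\tilde\mu)$ exists in that set. Moreover, $\mathrm D(\mu\|\tilde\mu)\ge\mathrm D(\mu\|\hat\mu)+\mathrm D(\hat\mu\|\tilde\mu)$ for every $\mu$ in the set.

For an accepted client and any $\mu\in\mathcal C_w$, this inequality, (11) and $I_0\ge1$ give

$$
\mathrm D(\mu\|\mu^{(i)})\le\mathrm D(\mu\|\mu^{(i-1)})-\langle\mu,\ell_i\rangle+\Lambda(\kappa_i)+\tau\kappa_i.
$$

Summing over the clients, and taking $H_0$ large, we obtain

$$
\sum_{i\ \rm accepted}\big[\langle\mu,\ell_i\rangle-\tau\kappa_i-\Lambda(\kappa_i)\big]\le\mathrm D(\mu\|\mathsf m_w)\le\ln R\le(1+\varepsilon)H. \tag{12}
$$

This holds for every instruction, so we may now choose one that depends on $X$. Let $\theta_i$ be the grid phase nearest to $\arg\langle\mu_w,z_i\rangle$. Let $\rho_i$ be the largest allowed value not exceeding $\big((1-\varepsilon)|\langle\mu_w,z_i\rangle|-\tau\big)_+$. With $\mu=\mu_w$, each bracket in (12) is at least $\kappa_i\rho_i-\Lambda(\kappa_i)$. Hence

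$$
\sum_{i\ \rm accepted}\Lambda^*(\rho_i)\le(1+\varepsilon)H. \tag{13}
$$

By the choice of $\rho_i$, either

$$
(1-\varepsilon)|\langle\mu_w,z_i\rangle|\le\rho_i+\varepsilon s+\tau \tag{14}
$$

or $\rho_i>(V_1-1)s$. The second case forces $s<1$, so that $s^2=H/N$. By (3) and (13), it occurs for at most $\delta N$ accepted clients.

**Step 4: Combining the windows.** Let $\mathcal E$ contain every client that is rejected or violates (14) in some window. Then $|\mathcal E|\le2W\delta N\le\varepsilon N$ and $|\mathcal E|\Lambda^*(\rho^\circ)\le\varepsilon Ns^2\le\varepsilon H$.

For $i\notin\mathcal E$, let $\rho_{iw}$ be the value chosen in window $w$. For $i\in\mathcal E$, let $\rho_{iw}=\rho^\circ$. Each window satisfies $\sum_i\Lambda^*(\rho_{iw})\le(1+2\varepsilon)H$. By convexity,

$$
b_i=\frac{\sum_w\alpha_wa_i(x_w)\rho_{iw}}{(1+\varepsilon)(1+2\varepsilon)}
$$

defines a point of $\mathcal B$.

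The first line of (5) follows from (10), (14) and $1/n\le1/\sqrt M$. The second follows from the definition of $\rho^\circ$ and the triangle inequality $b_i(X)\le(1+\varepsilon)\sum_w\alpha_wa_i(x_w)$. ∎

## Appendix C: Proof of Theorem 2

It suffices to obtain an error $O(\varepsilon)s$ for small $\varepsilon$. The exponent $c>0$ may decrease from line to line.

**Step 1: A deterministic mixture.** Partition $[0,L]$ into equal windows with uniform probability measures $\mathsf m_w$. Partition each client rectangle into rectangular cells. Choose these fixed partitions so fine that, on window $w$, $a_i$ is within a factor $1+\varepsilon$ of a number $a_{iw}$ determined by the cell of client $i$.

Condition on the cells. Assumption 1 still holds, with a new finite list. Suppose that $b\in\mathcal B$ for some positions in these cells, since otherwise there is nothing to prove.

Group the terms of a convex representation of $b$ by window, and average their coherence vectors. Then shrink each coordinate by a suitable factor that is at most $1-\varepsilon$. By convexity of $\Lambda^*$, this gives probability weights $\alpha_w$ and numbers $\rho_{iw}\le1-\varepsilon$ with

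$$
\sum_i\Lambda^*(\rho_{iw})\le(1-\varepsilon)H,\qquad \sum_w\alpha_wa_{iw}\rho_{iw}=\frac{1-\varepsilon}{1+\varepsilon}\,b_i. \tag{15}
$$

These numbers are deterministic given the cells. They satisfy $\sum_w\alpha_w\rho_{iw}\le Cs$.

**Step 2: The clipped pattern has mass close to one.** Draw independent uniform phases $\theta_i$, shared by all windows. Fix a window and omit its index. Put $\kappa_i=\kappa(\rho_i)$ and

$$
\phi_i(x)=\frac{e^{\kappa_i\cos(k\psi_i(x)+\theta_i)}}{I_0(\kappa_i)}=\sum_{p\in\mathbb Z}\frac{I_p(\kappa_i)}{I_0(\kappa_i)}\,e^{\mathrm jp(k\psi_i(x)+\theta_i)}. \tag{16}
$$

The coefficients are nonnegative. Those for $p=0$ and $p=1$ are $1$ and $\rho_i$, and those for $p\ne0$ sum to at most $C\kappa_i$. Also $1/C\le\phi_i\le C$, $|\phi_i-1|\le C\kappa_i$ and $\sum_i\kappa_i^2\le CH$.

Define

$$
Z=\prod_i\phi_i,\qquad R=e^{(1-\varepsilon/2)H},\qquad \bar Z=\min\{Z,R\},\qquad \bar Z_{-i}=\min\{Z/\phi_i,R\}.
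$$

For each $x$, the $\phi_i(x)$ are independent with mean one. Since $\Lambda''\le1$, for $\eta>0$ we have

$$
\ln\mathbb EZ(x)^{1+\eta}=\sum_i\big[\Lambda((1+\eta)\kappa_i)-(1+\eta)\Lambda(\kappa_i)\big]\le\eta(1-\varepsilon)H+C\eta^2H.
$$

Fix a small constant $\eta$. Using $H\ge\beta\ln n$ and $Ms^2\ge1$, we get

$$
R^{-\eta}\,\mathbb EZ(x)^{1+\eta}\le n^{-c},\qquad \sqrt{R/n}=\frac{e^{-\varepsilon H/4}}{\sqrt M}\le sn^{-c}. \tag{17}
$$

Let $Z_l=\prod_{i\le l}\phi_i$. Let $T(x)$ be the first $l$ with $Z_l(x)>R$, or $\infty$ if there is none. Put $Z^*=Z_{\min\{T,N\}}$. Then

$$
\langle\mathsf m,Z^*\rangle-1=\sum_{l=1}^N\big\langle\mathsf m,\ Z_{l-1}\mathbf 1\{T\ge l\}(\phi_l-1)\big\rangle.
$$

The summands are martingale differences. By (16) and Lemma 1, the $l$-th has second moment at most $C\kappa_l^2R/n$. Here we used $Z_{l-1}\le R$ on $\{T\ge l\}$ and $\mathbb EZ_{l-1}=1$. The variance of the sum is thus at most $CHR/n$.

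Furthermore, $0\le Z^*-\bar Z\le R^{-\eta}(Z^*)^{1+\eta}$. Optional stopping for the submartingale $Z_l^{1+\eta}$ and (17) bound the mean of this difference by $n^{-c}$. The same argument applies with client $i$ omitted. Therefore

$$
\mathbb E|\langle\mathsf m,\bar Z\rangle-1|\le Cn^{-c},\qquad \mathbb E|\langle\mathsf m,\bar Z_{-i}\rangle-1|\le Cn^{-c}. \tag{18}
$$

**Step 3: Almost every client reaches its target.** Since $\phi_i\bar Z_{-i}=\min\{Z,\phi_iR\}$,

$$
|\bar Z-\phi_i\bar Z_{-i}|\le C\kappa_iR\,\mathbf 1\{Z\ge R/C\}\le C\kappa_iR^{-\eta}Z^{1+\eta}.
$$

By (17), the mean of this error is at most $C\rho_in^{-c}$.

The function $\bar Z_{-i}$ is independent of client $i$ and of $\theta_i$, and $\mathbb E\langle\mathsf m,\bar Z_{-i}^2\rangle\le R$. Insert (16) into $\langle\mathsf m,\bar Z_{-i}\phi_iv_i\rangle$. The term $p=1$ does not oscillate, and Lemma 1 applies to every other term. Hence

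$$
\mathbb E\Big|\langle\mathsf m,\bar Zv_i\rangle-\rho_ie^{\mathrm j\theta_i}\langle\mathsf m,\bar Z_{-i}a_i\rangle\Big|\le C(\rho_i+s)n^{-c}. \tag{19}
$$

Restore the window index and put $\mu^\circ=\sum_w\alpha_w\bar Z_w\mathsf m_w$. The phase $e^{\mathrm j\theta_i}$ is the same in every window, so the main terms add. By (15), (18) and (19),

$$
|\langle\mu^\circ,v_i\rangle|\ge(1-3\varepsilon)b_i-Y_i,\qquad Y_i\ge0,\quad \mathbb EY_i\le Csn^{-c}.
$$

Let $\mathcal F=\{i:|\langle\mu^\circ,v_i\rangle|<(1-3\varepsilon)b_i-\varepsilon s\}$. Markov's inequality gives $\mathbb E|\mathcal F|\le CNn^{-c}$. So the following hold together with probability tending to one:

- $|\mathcal F|\le Nn^{-c/2}$, and hence $s^2|\mathcal F|\le Hn^{-c/2}$;
- $\mu^\circ$ has mass $1+o(1)$;
- the conclusion of Lemma 2.

Fix such an outcome.

**Step 4: Repairing the remaining clients.** Choose a constant $C_4$ with $C_4|G_{ll}|\ge2V+1$ for all $l$. For independent uniform signs $\chi_i$, put

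$$
\xi(x)=C_4s\sum_{i\in\mathcal F}\chi_i\cos(k\psi_i(x)).
$$

Apply Hoeffding's inequality at $\lceil n^3\rceil$ equally spaced points, and use $|\xi'|\le Csn^2$ between them. Apply it also to each sum $\sum_{i\in\mathcal F\setminus\{l\}}\chi_iG_{il}$, using Lemma 2. A union bound gives signs for which

$$
\sup|\xi|\le Cs\sqrt{|\mathcal F|\ln n}=o(1),\qquad \max_l\Big|\sum_{i\in\mathcal F\setminus\{l\}}\chi_iG_{il}\Big|\le Cn^{-\beta/4}\ln n.
$$

The measure $\mu'=\mu^\circ+(\varepsilon+\xi)\,dx/L$ has positive density and mass $1+\varepsilon+o(1)$. By (9), uniformly in $l$,

$$
\langle\mu',v_l\rangle=\langle\mu^\circ,v_l\rangle+C_4s\,\chi_lG_{ll}\mathbf 1\{l\in\mathcal F\}+o(s).
$$

For $l\in\mathcal F$, the first term has modulus at most $Vs$ and the second at least $(2V+1)s$. For $l\notin\mathcal F$, the response changes by $o(s)$. Normalizing $\mu'$ gives a probability measure $\mu$ with Lebesgue density at most $CR$ and

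$$
|\langle\mu,v_l\rangle|\ge b_l-O(\varepsilon)s\qquad\text{for every }l. \tag{20}
$$

**Step 5: Unbiased sampling with spacing.** Let $M_1/M$ be the power of two in $[\ln n,2\ln n)$. Let $U_0,U_2,U_4,\dots$ be independent and uniform on $[0,1]$. For odd $l$, put

$$
U_l=\Theta\big((U_{l-1}+U_{l+1})/2\big),
$$

where $\Theta$ is the distribution function of the mean of two independent uniforms. Every $U_l$ is then uniform.

Since $\Theta(t)=2t^2$ for $t\le1/2$, odd $l$ satisfy $U_l\ge U_{l\pm1}^2/2\ge U_{l\pm1}-1/2$. The symmetry $U\mapsto1-U$ gives the opposite bound. Hence $|U_{l+1}-U_l|\le1/2$ for all $l$.

For $l=1,\dots,M_1$, let $x_l$ be the quantile of $\mu$ at level $(l-1+U_l)/M_1$. Consecutive levels differ by at least $1/(2M_1)$. For large $n$ it follows that

$$
x_{l+1}-x_l\ge\frac1{CRM_1}\ge\frac{e^{\varepsilon H/2}}{Cn\ln n}\ge\frac\lambda2.
$$

The average $M_1^{-1}\sum_lv_i(x_l)$ has mean exactly $\langle\mu,v_i\rangle$. Each independent variable affects at most three of its terms. The bounded-differences inequality [21] and a union bound give an outcome in which every client's error is at most $C\sqrt{(\ln n)/M_1}\le C/\sqrt M$.

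**Step 6: Reducing to $M$ points.** Spencer's theorem [22] states that $N'$ linear forms in $m$ variables, with coefficients in $[-1,1]$, admit a sign vector on which every form has modulus at most $C\sqrt{m\ln(2+N'/m)}$.

Given $2m$ points, pair them. Apply the theorem to the real and imaginary parts of the differences of $v_i$ within the pairs, and keep from each pair the point selected by its sign. Every client's average changes by at most $C\sqrt{\ln(2+N/m)/m}$, and the spacing is preserved.

Repeat until $M$ points remain. The errors are bounded by a geometric series with sum at most

$$
C\sqrt{\frac{\ln(2+N/M)}{M}}=o(s),
$$

by Assumption 2. Together with (20), this proves the theorem. All constants were uniform in $b$ and in the assignment of clients to rectangles. ∎

## Appendix D: Proof of Theorem 3

The convergence proof uses three properties of the latency functions: they agree within a class, $t_i(b)$ is nonincreasing, and $b^2t_i(b)$ is nondecreasing. The last property gives

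$$
f\big(q,b/(1+\delta)\big)\le(1+\delta)^2f(q,b)\qquad(\delta\ge0). \tag{21}
$$

Implied constants in this appendix do not depend on $\varepsilon$, $V$ or $K$.

**Step 1: A few very strong links do not help.** Suppose that at most $\delta N$ coordinates of $b$ exceed $Vs$, where $\delta\le\varphi/2$. Put $\hat b_i=\min\{b_i,Vs\}$.

If $F_{\hat b}(t)>F_b(t)$, then some client $i$ has $t_i(Vs)>t$. At least $\varphi N/2$ members of its class have amplitude at most $Vs$, so $F_b(t)\ge q_-\varphi/2$. We also have $F_{\hat b}\le F_b+q_+\delta$. Hence $F_{\hat b}\le(1+O(\delta))F_b$ everywhere.

The map $p\mapsto1-(1-p)^K$ is concave and nondecreasing, and it vanishes at zero. By (2),

$$
f(q,\hat b)\le(1+O(\delta))f(q,b)\qquad(q\in\mathcal Q). \tag{22}
$$

The case $K=\infty$ follows by taking limits.

**Step 2: Lower bound.** With probability at least $1-\varepsilon$, (6) holds for every $X$. By (4), only $O(N/V^2)$ coordinates of $b(X)$ then exceed $Vs$. For large $V$, (22), (6) and (21) give

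$$
\min_{b\in\mathcal B}J(q,b)\le\big(1+O(\varepsilon+V^{-2})\big)J(q,b(X))
$$

for every $X$ and every $q\in\mathcal Q$.

**Step 3: Upper bound.** Condition on the clients' cells in a fixed, sufficiently fine rectangular partition. Let $\mathcal B^\circ$ be the region obtained by moving every client to the center of its cell, so that

$$
(1+\varepsilon)^{-1}\mathcal B^\circ\subset\mathcal B\subset(1+\varepsilon)\mathcal B^\circ.
$$

Let $(q,b^\circ)$ minimize $J$ on $\mathcal Q\times\mathcal B^\circ$, and define

$$
b_i=\frac{(1-\varepsilon)\min\{b_i^\circ,Vs\}+\varepsilon c_0s}{1+\varepsilon}.
$$

This target is deterministic given the cells, and it lies in $\mathcal B$ by (4). Its entries are between $\varepsilon c_0s/2$ and $(V+c_0)s$.

Apply Theorem 2 with tolerance $\varepsilon^2c_0/2$. With probability tending to one, some placement has $b_i(X)\ge(1-\varepsilon)b_i$ for every $i$. By (4), (21) and (22),

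$$
J(q,b(X))\le\big(1+O(\varepsilon+V^{-2})\big)\min_{\mathcal Q\times\mathcal B}J.
$$

Letting $\varepsilon\to0$ and $V\to\infty$ after $n\to\infty$ proves convergence in probability.

**Step 4: Convexity.** For $\ell(b)=\ln(1+b^2)$,

$$
\ell\,\ell''\le\frac{2b^2}{(1+b^2)^2}\le2(\ell')^2.
$$

So $1/\ell$ is convex on $(0,\infty)$, and hence so is each $t_i$. The function $f(q,\cdot)$ is an expected maximum of convex functions, and $\mathcal B$ is convex. ∎
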